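\documentclass[fleqn]{article}
\usepackage{mathtools,amssymb,amsthm,geometry,natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{definition}\newtheorem{example}[proposition]{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\BR}{\operatorname{BR}}

\title{On the competition needed for the commitment value to equal the maximin value in finite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite game that is weakly unilaterally competitive (wuc) in mixed strategies, a leader who commits to a mixed strategy obtains only his maximin value. It is determined how many of the pairwise requirements in this hypothesis may be dropped, when the followers move simultaneously and independently. One player is said to oppose another if his best replies to every mixed profile minimize the other's payoff, and a given set of ordered pairs is exempted from this requirement. It is shown that optimal commitment yields the maximin value in all games with the given exemptions (a) under the equilibrium of the followers that is worst for the leader, if and only if no follower is exempted from opposing the leader, (b) under all their perfect equilibria, if and only if in addition no two followers are exempted from opposing each other, and (c) under all their Nash equilibria, if and only if in addition the exemptions contain no directed cycle. Whenever a condition fails, a game with at most two strategies per player is constructed in which the gain from commitment is almost the entire range of the leader's payoffs. Finally, the original hypothesis is shown to be rigid: a finite game that is wuc in mixed strategies either has a player with a dominant strategy, or splits into disjoint two-person games that are zero-sum up to positive affine transformations.
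\end{abstract}

\noindent\textbf{Keywords:} Commitment Value, Maximin Value, Weakly Unilaterally Competitive Games, Multiple Followers, Perfect Equilibrium\\
\textbf{JEL Classification:} C72. \textbf{AMS Subject Classification:} 91A06, 91A10, 91A65.

\section{Introduction}

The minimax theorem may be read as a statement about the order of play. A player who announces his mixed strategy in a matrix game, as in the minorant game of \citet{NM53}, receives exactly what he would receive by moving simultaneously. Outside zero-sum games the announcement may be profitable. \citet{SZ10} show that the leader's equilibrium payoffs then form an interval $[\alpha^L,\alpha^H]$, which may lie well above his maximin value $v$. It is natural to ask how much of the antagonism of a matrix game is needed to keep these three numbers equal.

\citet{LM16} study this question, calling $\alpha^L$ the \emph{commitment value}. They find that the equality fails in several classical generalizations of zero-sum games, but holds in the weakly unilaterally competitive (wuc) games of \citet{KT92}. This extends a result of \citet{DH96} on strictly competitive games. In a wuc game, a unilateral change of strategy that benefits a player benefits nobody else, and one that leaves him indifferent leaves everybody indifferent. Using a theorem of \citet{DW99}, Leonardos and Melolidakis carry the equality over to wuc games with any number $N$ of players.

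Their hypothesis restricts all $N(N-1)$ ordered pairs of players and all comparisons between mixed strategies. With one follower, they observe that only his best replies matter. With several followers this is far from clear. Each follower may be doing the leader as much harm as he can on his own, while together they settle on an equilibrium that is excellent for the leader. De Wolf's theorem excludes this, but its hypothesis also concerns deviations that are not best replies.

In the present paper we determine which pairs of players have to compete. We say that $j$ \emph{opposes} $i$ if the best replies of $j$ to every mixed profile minimize the payoff of $i$. Firstly, we show that in a finite game in which all followers oppose the leader, his commitment value equals $v$. If, among any two followers, at least one opposes the other, then no perfect equilibrium of the followers gives him more than $v$. If the followers can be ranked so that each opposes all his predecessors, then no Nash equilibrium does. So $N(N-1)/2$ ordered pairs suffice for $v=\alpha^L=\alpha^H$, and only at best replies.

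Secondly, we show that these three patterns cannot be improved (Proposition \ref{main}). Every pattern that omits more admits a game with payoffs in $[0,1]$ for the leader in which the corresponding value exceeds both $v$ and his unique Nash equilibrium payoff by almost $1$. This is so even if the remaining pairs satisfy the full wuc requirement. The characterization concerns patterns of opposition, and an individual game may of course satisfy $v=\alpha^H$ for other reasons. Further examples show that opposition at pure profiles is not enough, that approximate opposition is not enough once there are two followers, and that the result does not extend to correlated equilibria of three followers.

Thirdly, we show how little the original hypothesis covers. \citet{ADP09} prove that a bimatrix game which is strictly competitive in mixed strategies is an affine variant of a zero-sum game, and \citet{KPS24} extend this to all bilinear two-person games. \citet{Ii20} proves that games with more than two players that are unilaterally competitive, a stronger property than wuc, have pure equilibria. We obtain a structure theorem for finite games that are wuc in mixed strategies, with any number of players (Proposition \ref{rigid}). After dominant strategies have been fixed one at a time, nothing remains but disjoint matrix games. Games in which everybody opposes everybody need not have this form.

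\subsection{Outline}
Section \ref{defs} contains the definitions and the existing results. In section \ref{followers} we study the equilibria of followers who oppose the leader. Section \ref{patterns} gives the characterization and the counterexamples. Section \ref{structure}, whose main proof is independent of sections \ref{followers} and \ref{patterns}, is devoted to the structure of wuc games.

\section{Definitions}\label{defs}

We consider the mixed extension $\Gamma$ of a finite game with players $0,1,\dots,n$, where $n\ge1$ and $N=n+1$. Player $i$ has the simplex $X_i$ of mixed strategies, whose vertices are his pure strategies, and the payoff function $u_i$ on $X=\prod_iX_i$. His set of best replies to $x_{-i}$ is $\BR_i(x_{-i})$. A pure strategy is \emph{dominant} if it is a best reply to every $x_{-i}$.

A function is \emph{multi-affine} if it is affine in each $x_i$ separately. Such a function $f$ extends uniquely to the product of the affine hulls of the $X_i$. Let $T_i$ be the linear span of the differences of strategies of player $i$. For $e\in T_i$ we write $D_ef=f(x_i+e,x_{-i})-f(x)$. This is linear in $e$ and does not depend on $x_i$.

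Player $0$ is the leader. Once he has committed to $x_0$, the followers $1,\dots,n$ play the simultaneous move game $\Gamma(x_0)$ on $Y=X_1\times\dots\times X_n$. Let $E(x_0)$ be its set of Nash equilibria and $P(x_0)\subseteq E(x_0)$ its nonempty set of perfect equilibria \citep{Se75}. We put
\begin{align*}
v&=\max_{x_0}\,\min_{y\in Y}u_0(x_0,y), &
\alpha^L&=\sup_{x_0}\,\min_{y\in E(x_0)}u_0(x_0,y),\\
\alpha^P&=\sup_{x_0}\,\sup_{y\in P(x_0)}u_0(x_0,y), &
\alpha^H&=\sup_{x_0}\,\max_{y\in E(x_0)}u_0(x_0,y).
\end{align*}
Then $v\le\alpha^L\le\alpha^P\le\alpha^H$, and every Nash equilibrium of $\Gamma$ pays the leader between $v$ and $\alpha^H$. Note that $v$ is the value of the matrix game whose columns are the pure profiles of the followers.

\begin{definition}
Player $j$ \emph{opposes} a multi-affine function $f$ if
\[\BR_j(x_{-j})\subseteq\argmin_{x_j\in X_j}f(x_j,x_{-j})\quad\text{for every mixed profile }x_{-j}.\]
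He \emph{opposes player} $i\ne j$ if he opposes $u_i$.
\end{definition}

If all players oppose $f$ and the inclusions are equalities, then $-f$ is a best-response potential \citep{Vo00}. The reverse inclusions define the pseudo-potentials of \citet{DHZ06}. In those two cases every minimizer of $f$ is an equilibrium. Here it need not be, as a constant $f$ shows.

\subsection{Existing results: leader payoffs in wuc games}

We say that the ordered pair $(j,i)$ is \emph{wuc} if, for all $x_j,x_j'\in X_j$ and all $x_{-j}$,
\begin{equation}\label{wuc}
\begin{aligned}
u_j(x_j,x_{-j})>u_j(x_j',x_{-j})&\implies u_i(x_j,x_{-j})\le u_i(x_j',x_{-j}),\\
u_j(x_j,x_{-j})=u_j(x_j',x_{-j})&\implies u_i(x_j,x_{-j})= u_i(x_j',x_{-j}).
\end{aligned}
\end{equation}
Clearly $j$ then opposes $i$. The game is wuc if all ordered pairs of distinct players are. As in \citet{LM16}, the condition is always imposed on mixed strategies.

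\citet{DW99} shows, for arbitrary strategy sets, that at an equilibrium of a wuc game no joint deviation of the other players can lower a player's payoff. \citet[section 4.2]{LM16} deduce that $v=\alpha^L=\alpha^H$ in wuc games. For $n=1$, the sufficient condition in their section 4.1 says precisely that the follower opposes the leader. Our proofs use none of these results.

\subsection{Motivation: exempting pairs of players}

To measure how much of \eqref{wuc} is needed, we fix the players and a set $H$ of ordered pairs of distinct players, called \emph{exempt}. Let $\mathcal G(H)$ be the class of all finite games in which $j$ opposes $i$ whenever $(j,i)\notin H$. We regard $H$ as a directed graph. Already $\mathcal G(\emptyset)$ contains all wuc games. For which $H$ does $v$ equal $\alpha^L$, $\alpha^P$ or $\alpha^H$ throughout $\mathcal G(H)$?

\section{Equilibria of followers who oppose the leader}\label{followers}

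Throughout this section, $G$ is a finite game with players $1,\dots,n$, and $f$ is a multi-affine function on $Y$ that \emph{every player opposes}. In the application, $G=\Gamma(x_0)$ and $f=u_0(x_0,\cdot)$.

Two operations preserve all relations of opposition. The first is to fix the mixed strategies of some players. The second is to replace each $X_i$ by
\[Z_i=(1-t_i)p_i+t_iX_i,\qquad p_i\in X_i,\quad 0<t_i\le1.\]
We call $Z=\prod_iZ_i$ a \emph{box}. The game on $Z$ is again the mixed extension of a finite game. Opposition is preserved because the homothety from $X_i$ to $Z_i$ maps the maximizers and minimizers of an affine function on $X_i$ onto those on $Z_i$.

A box is \emph{interior} if all its profiles are completely mixed. Selten's perturbed games are played on interior boxes. Thus every perfect equilibrium is a limit of equilibria of interior boxes that converge to $Y$.

\subsection{The worst equilibrium}

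\begin{lemma}\label{some}
Some Nash equilibrium of $G$ minimizes $f$ on $Y$.
\end{lemma}

\begin{proof}
The minimum $m$ of $f$ is attained at a pure profile. Choose a product $F=\prod_iF_i$ of nonempty sets of pure strategies on which $f=m$, maximal under inclusion. Suppose that $y_i$ has support exactly $F_i$ for every $i$. For a pure strategy $s$ of player $i$ we have $f(s,y_{-i})\ge m$, with equality if and only if $f(s,\cdot)=m$ on $F_{-i}$. By maximality, this happens if and only if $s\in F_i$. Since $i$ opposes $f$, all his pure best replies to $y_{-i}$ lie in $F_i$.

For small $\epsilon>0$, restrict each player $i$ to the strategies supported on $F_i$ that give each element of $F_i$ probability at least $\epsilon$. Let $y^\epsilon$ be an equilibrium of the restricted game. A strategy played with probability greater than $\epsilon$ is best within $F_i$, and so, by the previous paragraph, it is a best reply in $G$. Hence any limit point of $y^\epsilon$ as $\epsilon\to0$ is an equilibrium of $G$. It is supported on $F$, so $f=m$ there.
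\end{proof}

\subsection{All Nash equilibria}

The next proof combines Lemma \ref{some} with the familiar interchange argument for matrix games, applied to one player at a time.

\begin{lemma}\label{all}
If $j$ opposes $i$ whenever $j>i$, then every Nash equilibrium of $G$ minimizes $f$ on $Y$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $G$ and $f$ at once. For $n=1$ this is the definition. Let $n\ge2$ and let $y$ be an equilibrium. With $y_1$ fixed, the players $2,\dots,n$ oppose both $f(y_1,\cdot)$ and $u_1(y_1,\cdot)$. The induction hypothesis gives
\begin{equation}\label{slice}
f(y)=\min_zf(y_1,z),\qquad u_1(y)=\min_zu_1(y_1,z).
\end{equation}
Let $y'$ be another equilibrium. The equilibrium property of $y$ and \eqref{slice} for $y'$ give
\[u_1(y)\ge u_1(y_1',y_{-1})\ge u_1(y').\]
By symmetry these are equalities, so $y_1'$ is a best reply to $y_{-1}$. Since player 1 opposes $f$, both $y_1$ and $y_1'$ minimize $f(\cdot,y_{-1})$. By \eqref{slice} for $y'$ we obtain $f(y')\le f(y_1',y_{-1})=f(y)$. By symmetry again, $f$ is constant on the set of equilibria, and by Lemma \ref{some} the constant is $\min f$.
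\end{proof}

\subsection{Perfect equilibria}

In this subsection we assume only that \emph{of any two players at least one opposes the other}. There may now be no player whom all the others oppose, so the interchange argument is not available. Instead, we use the two-player case of Lemma \ref{all} to obtain local information on $f$, and then pass from local to global.

For $y\in Y$, let $A_i(y_{-i})$ be the set of pure strategies that minimize $f(\cdot,y_{-i})$. Let $V_i(y_{-i})\subseteq T_i$ be the span of their differences.

\begin{lemma}\label{flat}
If $y$ is completely mixed, then $f$ is constant on $y+\prod_iV_i(y_{-i})$.
\end{lemma}

\begin{proof}
We first show that if $w$ is completely mixed and $i\ne j$, and if $B_i,B_j$ are the sets of pure best replies of $i,j$ at $w$, then
\begin{equation}\label{pair}
D_{s-s'}D_{r-r'}f(w)=0\qquad\text{for all }s,s'\in B_i,\ r,r'\in B_j.
\end{equation}
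Fix the other players at $w$. For $k=i,j$, let $b_k$ be uniform on $B_k$ and put $Z_k=w_k+t(X_k-b_k)$. For small $t>0$ this defines a box, with $p_k=(w_k-tb_k)/(1-t)\in X_k$. The homothety maps the best reply $b_k$ to $w_k$, so $(w_i,w_j)$ is an equilibrium of this box. By Lemma \ref{all} it minimizes $f$ there. The box contains $(w_i+\sigma(s-s'),\,w_j+\tau(r-r'))$ for all small $|\sigma|,|\tau|$. A function $c_0+c_1\sigma+c_2\tau+c_3\sigma\tau$ with a local minimum at the origin is constant, which proves \eqref{pair}.

Now write $A_i,V_i$ for these sets at $y$. For $d\in\prod_iV_i$, expand
\[f(y+d)=f(y)+\sum_{S\ne\emptyset}f_S\big((d_k)_{k\in S}\big),\]
where $S$ ranges over sets of players and $f_S$ is multilinear on $\prod_{k\in S}V_k$. Suppose that some $f_S$ is nonzero, and take such an $S$ minimal under inclusion. By the definition of $V_i$, the set $S$ is not a singleton. Pick distinct $i,j\in S$. Choose small $d_k\in V_k$, for $k\in S\setminus\{i,j\}$, such that fixing these arguments of $f_S$ leaves a nonzero bilinear form $\varphi$ on $V_i\times V_j$. Put all other $d_k=0$ and let $w=y+d$. By minimality of $S$,
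\begin{equation}\label{bil}
f(w_i+e,\,w_j+e',\,w_{-ij})=f(y)+\varphi(e,e')\qquad(e\in V_i,\ e'\in V_j).
\end{equation}
Since $d$ is small, $w$ is completely mixed. Moreover, at all profiles near $w$ the pure strategies of $i$ and $j$ that minimize $f$ lie in $A_i$ and $A_j$, and hence so do their pure best replies.

Fix $s_0\in A_i$ and $e'\in V_j$ with $\varphi(\cdot,e')\ne0$. Replace $w_j$ by $w_j+\tau e'$ with $\tau>0$ small. A pure best reply of $i$ minimizes $f$, so by \eqref{bil} it minimizes $s\mapsto\varphi(s-s_0,e')$ on $A_i$. Letting $\tau\to0$ shows that $B_i$ contains a minimizer $s'$ of this function. Using $-e'$, we see that it also contains a maximizer $s$. The function is not constant, so $\varphi(s-s',e')\ne0$.

In particular $\varphi(s-s',\cdot)\ne0$. The same argument with the roles of $i$ and $j$ exchanged gives $r,r'\in B_j$ with $\varphi(s-s',r-r')\ne0$. By \eqref{bil}, this contradicts \eqref{pair}.
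\end{proof}

Call a point $z$ of a box $Z$ \emph{stable} if $z_i$ minimizes $f(\cdot,z_{-i})$ on $Z_i$ for every $i$. Minimizers of $f$ on $Z$ are stable, and so are the equilibria of the game on $Z$.

\begin{lemma}\label{global}
In an interior box $Z$, every stable point minimizes $f$ on $Z$, and the stable points form a product of faces of the simplices $Z_i$. Consequently, every perfect equilibrium of $G$ minimizes $f$ on $Y$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being clear. For $z_1\in Z_1$, let $K(z_1)$ be the set of minimizers of $f(z_1,\cdot)$ on $Z_{-1}$. By the induction hypothesis, $K(z_1)$ is a product of faces and is the set of stable points of $f(z_1,\cdot)$.

We claim that $A_1(w)$ is the same for all $w\in K(z_1)$. Let $w,w'\in K(z_1)$ and $i\ge2$. Since $K(z_1)$ is a product, both $w_i$ and $w_i'$ minimize $f$ on $Z_i$ when the other players are at $(z_1,w)$. Hence $w_i'-w_i$ lies in the space $V_i$ at $(z_1,w)$. Lemma \ref{flat} at this point gives
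\[f(z_1+e,w')=f(z_1,w)\qquad\text{for all }e\in V_1(w).\]
So all strategies in $A_1(w)$ yield the same value of $f$ against $w'$. For $w'$ close to $w$, continuity gives $A_1(w')\subseteq A_1(w)$, and therefore $A_1(w')=A_1(w)$. Since $K(z_1)$ is connected, the claim follows. Denote the common set by $A(z_1)$.

Next, $A(z_1)$ does not depend on $z_1$. The minimum of $f(z_1',\cdot)$ is attained at one of the finitely many vertices of $Z_{-1}$. If $z_1'$ is close to $z_1$, then such a vertex also minimizes $f(z_1,\cdot)$. So $K(z_1')$ meets $K(z_1)$, which gives $A(z_1')=A(z_1)$. Since $Z_1$ is connected, $A$ is constant.

Thus there is a single face $F_1$ of $Z_1$ that is the set of minimizers of $f(\cdot,w)$ whenever $w$ lies in some $K(z_1)$. The stable points are exactly the $(z_1,w)$ with $z_1\in F_1$ and $w\in K(z_1)$. For two such points,
\[f(z_1',w')\le f(z_1',w)=f(z_1,w),\]
and by symmetry equality holds. So $f$ is constant on the stable points, which include its minimizers. The equality also shows that $w\in K(z_1')$. Hence $K(z_1)$ is one and the same set $K$ for all $z_1\in F_1$, and the stable points form $F_1\times K$.

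Finally, a perfect equilibrium is a limit of equilibria $z^k$ of interior boxes $Z^k\to Y$. We have $f(z^k)=\min_{Z^k}f\to\min_Yf$.
\end{proof}

\section{Admissible exemptions and counterexamples}\label{patterns}

\subsection{A necessary and sufficient condition}

\begin{proposition}\label{main}
Let $H$ be a set of exempt pairs.
\begin{enumerate}
\item[(a)] $v=\alpha^L$ for all games in $\mathcal G(H)$ if and only if $H$ contains no pair $(j,0)$.
\item[(b)] $v=\alpha^P$ for all games in $\mathcal G(H)$ if and only if $H$ contains no pair $(j,0)$ and no directed cycle of length two.
\item[(c)] $v=\alpha^H$ for all games in $\mathcal G(H)$ if and only if $H$ contains no pair $(j,0)$ and no directed cycle.
\end{enumerate}
If the condition in one of the parts fails, then for every $0<\delta<1/4$ there is a game with at most two pure strategies per player, and with $0\le u_0\le1$, in which all pairs outside $H$ are wuc, the unique Nash equilibrium pays the leader $v=\delta$, and the value named in that part is at least $1-3\delta$.
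\end{proposition}

\begin{proof}
Suppose that $H$ contains no pair $(j,0)$ and fix $x_0$. Then all players of $\Gamma(x_0)$ oppose $f=u_0(x_0,\cdot)$. By Lemma \ref{some}, $\min_{E(x_0)}f=\min_Yf$. If $H$ has no cycle of length two, then by Lemma \ref{global}, $f=\min_Yf$ on $P(x_0)$. If $H$ has no cycle, number the followers so that each exempt pair $(j,i)$ of followers has $j<i$. Then by Lemma \ref{all}, $f=\min_Yf$ on $E(x_0)$. Taking the supremum over $x_0$ proves sufficiency in all three parts.

For necessity we construct the games. Followers who are not mentioned have one strategy and payoff $0$, so all pairs involving them are wuc. Every other player has strategies $0$ and $1$, and plays $1$ with probability $p$ (the leader) or $q_i$ (follower $i$). In each game, $p=0$ will be strictly dominant, will guarantee the leader $\delta$, and will leave the followers a unique equilibrium, at which he receives $\delta$. Hence $\Gamma$ has a unique equilibrium and $v=\delta$.

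\emph{An exempt pair $(j,0)$.} Let
\[u_0=(1-\delta)q_j+\delta(1-p),\qquad u_j=(2p-1)q_j.\]
The pair $(0,j)$ is wuc, since $u_0$ is strictly decreasing and $u_j$ is non-decreasing in $p$. Against $p=0$ the follower plays $q_j=0$. Against $p=1$ his only best reply is $q_j=1$. So $\alpha^H\ge\alpha^P\ge\alpha^L\ge1-\delta$.

\emph{Two followers, say $1$ and $2$, with $(1,2),(2,1)\in H$.} Let $u_1=u_2=g$ and $u_0=1-g$, where $g$ is given by
\[p=0:\ \begin{pmatrix}0&\delta\\ \delta&1-\delta\end{pmatrix},\qquad
p=1:\ \begin{pmatrix}3\delta&2\delta\\ 2\delta&1\end{pmatrix}.\]
Rows and columns are the strategies $0,1$ of followers 1 and 2. This is a game of a team against an adversary \citep{SK97}, so all pairs involving the leader are wuc. Since $g$ is strictly increasing in $p$, the strategy $p=0$ is strictly dominant. Against it, $q_i=1$ is strictly dominant for both followers. Against $p=1$, the profile $q_1=q_2=0$ is a strict, hence perfect, equilibrium. So $\alpha^H\ge\alpha^P\ge1-3\delta$.

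\emph{A directed cycle of $k\ge3$ followers.} Name them $1,\dots,k$ so that $(i+1,i)\in H$, with indices modulo $k$. Let
\[u_0=(1-\delta)(1-q_1q_2\cdots q_k)+\delta(1-p),\qquad u_i=q_i(q_{i+1}+1-p)+p.\]
For a follower $j\notin\{i,i+1\}$, the payoff $u_i$ does not depend on $q_j$, so $(j,i)$ is wuc. The pair $(0,i)$ is wuc because $\partial u_0/\partial p=-\delta<0$ and $\partial u_i/\partial p=1-q_i\ge0$. For the pair $(i,0)$ we have
\[\frac{\partial u_i}{\partial q_i}=q_{i+1}+1-p\ge0,\qquad\frac{\partial u_0}{\partial q_i}=-(1-\delta)\prod_{l\ne i}q_l\le0.\]
If the first derivative vanishes, then $q_{i+1}=0$ and so does the second. Thus $(i,0)$ is wuc too. Against $p=0$, all followers have the strictly dominant strategy $q_i=1$. Against $p=1$, the profile $q_1=\dots=q_k=0$ leaves every follower indifferent and is an equilibrium. So $\alpha^H\ge1-\delta$.

If $H$ has no pair $(j,0)$, then all its cycles consist of followers. So the three constructions cover all cases.
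\end{proof}

The equilibrium used in the last construction is in weakly dominated strategies. Part (b) explains this: when $H$ has no pair $(j,0)$ and no cycle of length two, an equilibrium of the followers that gives the leader more than $v$ cannot be perfect.

For $H=\emptyset$, part (c) applies with any player as the leader. Thus, if everybody opposes everybody, each player receives his maximin value at every Nash equilibrium of $\Gamma$, and cannot improve upon it by commitment.

\subsection{Other relaxations and some counterexamples}

Opposition has to be required against mixed profiles. It is not enough that the game be wuc, or even strictly competitive, in pure strategies.

\begin{example}
For $0<\delta<1/4$, consider the bimatrix game
\[A=\begin{pmatrix}1&2\delta\\0&\delta\end{pmatrix},\qquad B=\begin{pmatrix}0&\delta\\1&2\delta\end{pmatrix}.\]
The players rank the four pure outcomes in opposite orders. The first row is strictly dominant, and the unique equilibrium pays the row player $v=2\delta$. If he commits to playing the second row with probability $2\delta$, the two columns give the follower $2\delta$ and $\delta(1+2\delta)<2\delta$. Hence $\alpha^L\ge1-2\delta$.
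\end{example}

If there is one follower and each of his best replies comes within $\epsilon$ of minimizing $u_0$, then clearly $\alpha^H\le v+\epsilon$. With two followers, even part (a) has no such approximate version.

\begin{example}
This is a variant of the cyclic game of \citet{Sh64}. The leader has one strategy, and two followers choose elements of $\mathbb Z_3$. The leader receives $1$ if their choices agree and $0$ otherwise, so $v=0$. A follower receives $0$ if the choices agree, $1+\epsilon$ if his choice exceeds the other's by one, and $1-\epsilon$ otherwise, where $0<\epsilon<1$. His payoff is within $\epsilon$ of $1-u_0$, so his best replies come within $2\epsilon$ of minimizing $u_0$.

Suppose that in an equilibrium the support of one follower lies in $\{c,c+1\}$. For the other, $c+2$ is then strictly better than $c$, so his support lies in $\{c+1,c+2\}$. Repeating the argument puts the first support inside all three two-element subsets of $\mathbb Z_3$, which is impossible. So both followers mix completely. Their payoff matrix is a nonsingular circulant, so both mix uniformly. Hence $\alpha^L=1/3$ for every $\epsilon$.
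\end{example}

Finally, part (c) does not extend to correlated equilibria of the followers.

\begin{example}
The leader has one strategy. Followers 1 and 2 choose $a,b\in\{-1,1\}$ and always receive $0$. Follower 3 has three strategies, which pay him $\frac12+a+b$, $\frac12-a-b$ and $ab$. The leader receives $1$ if the last one is used and $0$ otherwise.

If $a,b$ are independent with means $\bar a,\bar b$, then $\frac12+|\bar a+\bar b|>\bar a\bar b$. So the last strategy is never a best reply, and follower 3 opposes the leader. The other conditions for $j$ to oppose $i$ whenever $j>i$ hold trivially, so $\alpha^H=v=0$. However, letting $a=b$ be uniformly distributed while follower 3 uses his last strategy is a correlated equilibrium. It pays the leader $1$.
\end{example}

\section{The structure of wuc games}\label{structure}

We now return to the hypothesis of \citet{LM16}. In this section no player is distinguished as the leader.

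Choose coordinates on the affine hull of each $X_i$, so that multi-affine functions become real polynomials of degree at most one in each block $x_i$ of variables. Degrees in a block add under multiplication. So in a factorization of a nonzero multi-affine polynomial, the factors are multi-affine and involve disjoint sets of players. We call an irreducible multi-affine polynomial a \emph{wall} if it takes both signs on $X$.

\begin{lemma}\label{wall}
Let $P\ne0$ and $Q$ be multi-affine, with $PQ\le0$ on $X$. Then every wall that divides $P$ divides $Q$.
\end{lemma}

\begin{proof}
Let $P=\pi P'$ with $\pi$ a wall. Join an interior point of $X$ where $\pi>0$ to one where $\pi<0$ by a polygonal path in the interior, with edges parallel to the coordinate axes. After a small translation, $\pi$ is nonzero at all corners, so it changes sign along some edge. Let $\tau$ be the coordinate that varies on this edge, and write $\pi=a+b\tau$ with $a,b$ independent of $\tau$. There is an interior point at which $\pi=0$ and $b\ne0$. Near it, $\pi$ changes sign across the graph $\tau=-a/b$. Since $\pi P'Q\le0$, the polynomial $P'Q$ vanishes on this piece of the graph.

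As $P'$ does not involve $\tau$, we may write $P'Q=c+d\tau$ with $c,d$ independent of $\tau$. Then $bc-ad$ vanishes on an open set, hence identically, and so $bP'Q=d\pi$. The irreducible polynomial $\pi$ involves $\tau$, so it divides neither $b$ nor $P'$. Therefore it divides $Q$.
\end{proof}

\begin{proposition}\label{rigid}
Let $\Gamma$ be a finite game that is wuc in mixed strategies, and suppose that no player has a dominant strategy. Then the players can be partitioned into pairs $\{i,j\}$ such that $u_i$ and $u_j$ depend only on $(x_i,x_j)$, and $u_j+\lambda u_i$ is constant for some $\lambda>0$ depending on the pair.
\end{proposition}

\begin{proof}
By \eqref{wuc}, for $e\in T_i$ and $k\ne i$,
\begin{equation}\label{sign}
(D_eu_i)(D_eu_k)\le0\quad\text{on }X.
\end{equation}
Let $C_i$ be the open set of those $e\in T_i$ for which $D_eu_i$ takes both signs on $X$. It is nonempty. Indeed, let $s$ be a pure best reply of $i$ to a completely mixed profile. Since $s$ is not dominant, $D_{s-s'}u_i$ is negative somewhere for some $s'$. It is non-negative at an interior point, and a multi-affine function with an interior maximum is constant. So it is also positive somewhere.

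Choose $e_i\in C_i$ for all $i$, and write $d_i=D_{e_i}$. By avoiding finitely many proper algebraic subsets of $\prod_iC_i$, we may arrange that
\begin{enumerate}
\item[(i)] if $u_k$ involves $x_i$, then $d_iu_k\ne0$, and
\item[(ii)] if $d_iu_i$ involves $x_j$, then $d_jd_iu_i\ne0$.
\end{enumerate}
Here and below, equations and their negations refer to polynomials. Write $i\to j$ if some wall dividing $d_iu_i$ involves $x_j$. Since $d_iu_i$ changes sign, it is divisible by a wall, and it does not involve $x_i$. So every player has an outgoing arc to another player.

Suppose that $i\to j$ through the wall $\pi$. By \eqref{sign} and Lemma \ref{wall}, $d_iu_k=\pi r_k$ for every $k$. The polynomials $r_k$ do not involve $x_j$, and $r_ir_k\le0$ on $X$ for $k\ne i$. Put
\[W_k:=d_jd_iu_k=(d_j\pi)\,r_k.\]
By (ii), $W_i\ne0$, so $d_j\pi\ne0$. Hence
\begin{equation}\label{W}
W_iW_k\le0\text{ on }X\text{ for }k\ne i,\qquad\text{and}\qquad W_k=0\iff d_iu_k=0.
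\end{equation}

\emph{Claim 1. If $i\to j$ and $j\to i$, then no payoff other than $u_i,u_j$ involves $x_i$ or $x_j$.}

The polynomials $W_k$ are symmetric in $i$ and $j$, so $W_j\ne0$ and \eqref{W} also holds with $j$ in place of $i$. For $k\notin\{i,j\}$, consider
\[(W_iW_k)(W_jW_k)=W_k^2\,(W_iW_j).\]
On $X$ the left side is non-negative and the right side is non-positive. So the polynomial is zero, and $W_k=0$. By \eqref{W}, $d_iu_k=d_ju_k=0$, and the claim follows from (i).

\emph{Claim 2. If $i\to j\to l$ and $j\not\to i$, then $i\to l$.}

Let $\pi'$ be a wall that divides $d_ju_j$ and involves $x_l$. It does not involve $x_i$. By Lemma \ref{wall} it divides $d_ju_i$, and hence it divides $d_id_ju_i=W_i=(d_j\pi)r_i\ne0$. If $\pi'$ divides $r_i$, then it divides $d_iu_i$. If it divides $d_j\pi$, then $\pi$ involves $x_l$. In both cases $i\to l$.

By Claim 1, no arc enters a cycle of length two from outside. So these cycles are disjoint, and every arc from the set $U$ of the remaining players ends in $U$. If $U$ is nonempty, it therefore contains a directed cycle. A shortest one has length at least three, and Claim 2 shortens it, a contradiction. So the cycles of length two partition the players. By Claim 1, each payoff depends only on the strategies of the player's own pair.

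Consider one pair $\{i,j\}$. For $e\in C_i$, the function $D_eu_i$ is affine in $x_j$ and changes sign, so it is itself a wall. By Lemma \ref{wall} and \eqref{sign}, $D_eu_j=-\lambda(e)D_eu_i$ for a constant $\lambda(e)\ge0$. Likewise $D_{e'}u_i=-\mu(e')D_{e'}u_j$ for $e'\in C_j$. Hence
\[D_eD_{e'}u_i=\lambda(e)\mu(e')\,D_eD_{e'}u_i.\]
The number $D_eD_{e'}u_i$ is nonzero at $(e_i,e_j)$, and so $\lambda(e)\mu(e')=1$ in a neighborhood of this point. It follows that $\lambda(e)$ equals a constant $\lambda>0$ near $e_i$ and that $\mu(e')=1/\lambda$ near $e_j$. The derivatives of $u_j+\lambda u_i$ thus vanish in open sets of directions in $T_i$ and in $T_j$. By linearity they vanish in all directions, so $u_j+\lambda u_i$ is constant.
\end{proof}

In particular, a wuc game with an odd number of players always has a player with a dominant strategy. Fixing such a strategy leaves a wuc game among the other players, so Proposition \ref{rigid} may be applied repeatedly. The process ends with a possibly empty family of disjoint matrix games. The fixed strategies, together with optimal strategies in these matrix games, form a Nash equilibrium of $\Gamma$, and by Proposition \ref{main} its payoffs are the commitment values of the players. Thus the $N$-player wuc games are solved by dominance and the two-person minimax theorem alone. This is no longer so if competition is required only at best replies, even with no exemptions.

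\begin{example}
Player 0 chooses two signs $a_1,a_2\in\{-1,1\}$, and player $i=1,2$ chooses a sign $b_i$. The payoffs are
\[u_0=a_1b_1+a_2b_2,\qquad u_1=-a_1b_1,\qquad u_2=-a_2b_2.\]
A best reply of player 0 maximizes the expectations of $a_1b_1$ and $a_2b_2$ separately, so he opposes both other players. Each of them opposes him, and neither affects the other's payoff. Hence the game belongs to $\mathcal G(\emptyset)$. It has three players and no dominant strategy, so by Proposition \ref{rigid} it is not wuc.
\end{example}

\begin{thebibliography}{99}
\bibitem[Adler et al.(2009)]{ADP09} I. Adler, C. Daskalakis and C. H. Papadimitriou. A note on strictly competitive games. In \emph{Internet and Network Economics (WINE 2009)}, 471--474. Springer, 2009.
\bibitem[De Wolf(1999)]{DW99} O. De Wolf. Optimal strategies in $n$-person unilaterally competitive games. CORE Discussion Paper, Universit\'e catholique de Louvain, 1999.
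\bibitem[Dubey et al.(2006)]{DHZ06} P. Dubey, O. Haimanko and A. Zapechelnyuk. Strategic complements and substitutes, and potential games. \emph{Games and Economic Behavior}, 54:77--94, 2006.
\bibitem[Iimura(2020)]{Ii20} T. Iimura. Unilaterally competitive games with more than two players. \emph{International Journal of Game Theory}, 49, 2020.
\bibitem[Kats and Thisse(1992)]{KT92} A. Kats and J.-F. Thisse. Unilaterally competitive games. \emph{International Journal of Game Theory}, 21:291--299, 1992.
\bibitem[Khan et al.(2024)]{KPS24} M. A. Khan, A. P. Pedersen and D. Schrittesser. Two-person adversarial games are zero-sum: an elaboration of a folk theorem. arXiv:2403.04029, 2024.
\bibitem[Leonardos and Melolidakis(2016)]{LM16} S. Leonardos and C. Melolidakis. On the commitment value and commitment optimal strategies in bimatrix games. arXiv:1612.08888, 2016.
\bibitem[Selten(1975)]{Se75} R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. \emph{International Journal of Game Theory}, 4:25--55, 1975.
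\bibitem[Shapley(1964)]{Sh64} L. S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, 1--28. Princeton University Press, 1964.
\bibitem[van Damme and Hurkens(1996)]{DH96} E. van Damme and S. Hurkens. Commitment robust equilibria and endogenous timing. \emph{Games and Economic Behavior}, 15:290--311, 1996.
\bibitem[von Neumann and Morgenstern(1953)]{NM53} J. von Neumann and O. Morgenstern. \emph{Theory of Games and Economic Behavior}. Third edition, Princeton University Press, 1953.
\bibitem[von Stengel and Koller(1997)]{SK97} B. von Stengel and D. Koller. Team-maxmin equilibria. \emph{Games and Economic Behavior}, 21:309--321, 1997.
\bibitem[von Stengel and Zamir(2010)]{SZ10} B. von Stengel and S. Zamir. Leadership games with convex strategy sets. \emph{Games and Economic Behavior}, 69:446--457, 2010.
\bibitem[Voorneveld(2000)]{Vo00} M. Voorneveld. Best-response potential games. \emph{Economics Letters}, 66:289--295, 2000.
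\end{thebibliography}
\end{document}
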